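# TRADING IDIOSYNCRATIC ERRORS FOR CHARACTERISTICS: THE DIMENSION OF STRUCTURAL DEMAND MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pure characteristics demand model omits the product-specific errors of logit and probit models. We ask how many artificial characteristics reproduce the effect of these errors on the shares of $n$ products, simultaneously at all prices, for all sets of available products and under every way of breaking ties. At any fixed accuracy in total variation, $O(\log^2 n)$ characteristics suffice for arbitrary independent errors with continuous laws. For logit errors $O(\log n\,(\log^* n)^2)$ suffice, and $\Omega(\log n)$ are necessary at accuracy $1/20$. For normal errors with any covariance that excludes ties, polylogarithmically many characteristics reproduce all shares above any fixed inverse power of $n$ to a fixed *relative* accuracy. This rests on a multiplicative comparison inequality for Gaussian measures of polyhedra. In contrast, some log-concave errors need $\Omega(\sqrt n/\log^7 n)$ characteristics at an accuracy of order $\log^{-4}n$. As an application, the share constraints of the random coefficients logit model are, up to a fixed tolerance, the stochastic equilibrium constraints of a pure characteristics model with nearly logarithmically many added characteristics.

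**Key words.** Stochastic equilibrium constraints, pure characteristics model, logit, probit, dimension reduction, Gaussian comparison.

**AMS subject classifications.** 90C15, 91B42, 60E15.

## 1. Introduction

Structural demand models come in two families. In the first, which includes the model of Berry, Levinsohn and Pakes [3], a consumer's utility for each product contains an error term of its own. In the second, the pure characteristics model of Berry and Pakes [4], consumers differ only in their tastes for a short list of characteristics. Dropping the errors makes the share equations nonsmooth and possibly set-valued. Chen, Sun and Wets [8] therefore treat estimation as a mathematical program with stochastic equilibrium constraints, of the form

$$
\min_{x\in X} f(x)\quad\text{subject to}\quad \mathbb E[S(u_t(\xi,x))]\ni b_t,\qquad t=1,\dots,T. \tag{1.1}
$$

Here $\xi$ is the random taste vector, $x$ collects parameters and demand shocks, and $b_t$ is the vector of shares observed in market $t$. The set $S(u)$ consists of the probability vectors supported on $\operatorname{argmax}_j u_j$, and $\mathbb E$ is Aumann's expectation. We count the outside good among the $n$ products.

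How far apart are the two families? An error vector can be viewed as a vector of tastes for $n$ product dummies, so the real question is how many characteristics the errors are worth.

To make this precise, let $\mathcal D$ be the set of vectors in $[-\infty,\infty)^n$ with at least one finite entry. A vector $\delta\in\mathcal D$ lists utilities net of price, and $\delta_j=-\infty$ means that product $j$ is unavailable. A random vector $w$ in $\mathbb R^n$ generates the demand

$$
\sigma_w(\delta)=\mathbb E[S(\delta+w)].
$$

We call $w$ *tie-free* if no difference $w_i-w_j$, $i\ne j$, has an atom. Then $\sigma_w(\delta)$ is a single vector. A random vector $\hat w$ is an *$\varepsilon$-substitute* for a tie-free $w$ if

$$
\|b-\sigma_w(\delta)\|_{TV}\le\varepsilon\qquad\text{for all }\delta\in\mathcal D\text{ and all }b\in\sigma_{\hat w}(\delta). \tag{1.2}
$$

It has *rank* at most $d$ if $\hat w=Z\zeta$ for a fixed $n\times d$ matrix $Z$ of characteristics and a random taste vector $\zeta\in\mathbb R^d$. Let $\dim_\varepsilon(w)$ be the least rank of an $\varepsilon$-substitute. Both $Z$ and the law of $\zeta$ may be chosen freely, but neither may depend on $\delta$.

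Sample average approximation gives no useful bound on this quantity. Suppose the $w_j$ are independent with a common continuous law, and let $\delta=0$, so that every share is $1/n$. A sample of $d$ consumers has rank at most $d$, but it buys at most $d$ products, and its error is at least $1-d/n$. A good substitute must fit many rare events into a few dimensions. It must also withstand prices chosen after it has been built.

McFadden and Train [19] proved an approximation in the opposite direction, by mixed logit models. Lu and Saito [18] identified behavioral differences between the two families when characteristics change or products are introduced. Chang, Narita and Saito [6] showed that approximating all random utility models arbitrarily well requires affinely independent characteristics, hence at least $n-1$ of them. Chierichetti, Kumar and Tomkins [11] reduced the number of consumer types to order $n$ at fixed accuracy, which does not reduce the rank.

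For normal errors, a share is the Gaussian measure of a polyhedron. The closest work we know is that of Chattopadhyay, De and Servedio [7], who combine random projection with Gaussian comparison to approximate such measures. Their error is additive, as are the comparison bounds in [9, 14]; see [10] for recent approximation results over rectangles. The dimension in [7] is polynomial in the inverse error, and so polynomial in $n$ if shares of size $1/n$ are to be resolved. Klartag and Regev [17] obtain relative accuracy for a random section of one fixed set, whereas we need one projection that serves all prices.

The main contribution of this paper consists of the following bounds, where $0<\varepsilon\le 1/2$.

* **Independent errors.** If the $w_j$ are independent with continuous distribution functions, then $\dim_\varepsilon(w)\le C\varepsilon^{-7}\log^2n$. No moments, densities or common law are required (Theorem 2.3).
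* **Logit errors.** For $\varepsilon\le1/20$,
$$
c\log n\le\dim_\varepsilon(w)\le C\varepsilon^{-7}\log n\,(\log^*n)^2
$$
(Theorems 2.4 and 2.5).
* **Correlated normal errors.** If $w$ is centered, normal and tie-free, and $0<\eta\le1/2$, a normal vector of rank at most $C\varepsilon^{-2}\log^5 n\,\log^5(1/\eta)$ reproduces every share $\sigma$, at every $\delta$, to within $\varepsilon\sigma+\eta$ (Theorem 3.5).
* **Log-concave errors.** No bound polynomial in $\log n$ and $1/\varepsilon$ holds for this class (Theorem 3.6).

Section 2 treats independent errors and Section 3 dependent ones. Section 4 applies the results to (1.1).

Throughout, $n\ge3$, and $c,C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm or the cardinality, and $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$. The iterated logarithm $\log^*n$ is the number of times the logarithm must be applied to $n$ to reach a value at most $1$. Vector inequalities hold componentwise. In Sections 2 and 3 the letter $t$ denotes thresholds.

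## 2. Substitutes for independent errors

In this section $w_1,\dots,w_n$ are independent and their tails $q_j(t)=P(w_j>t)$ are continuous. For $t\in(-\infty,\infty]^n$ put

$$
F(t)=P(w\le t)=\prod_j(1-q_j(t_j)),\qquad \hat F(t)=P(\hat w\le t).
$$

We first show that it suffices to approximate $F$. A similar passage from rectangles to minima is used in [23].

**Lemma 2.1.** *If $\sup_t|\hat F(t)-F(t)|\le\rho$ with $\rho>0$, then $\hat w$ is a $3\sqrt\rho$-substitute for $w$.*

*Proof.* Fix $\delta$ and a nonempty proper subset $J$ of the available products. Let $U$ and $V$ be the maxima of $\delta_j+w_j$ over $J$ and over its complement, and define $\hat U,\hat V$ likewise. Put $N=\lceil\rho^{-1/2}\rceil$. Choose $-\infty=t_0<t_1<\dots<t_N=\infty$ so that $V$ falls in each interval $(t_i,t_{i+1}]$ with probability $1/N$.

The events $\{V\le t_i<U\le t_{i+1}\}$, $1\le i<N$, are disjoint subsets of $\{U>V\}$. They cover it except when $U$ and $V$ lie in the same interval, which by independence has probability $1/N$. The probability of each event is a difference of two values of $F$. Hence every $b\in\sigma_{\hat w}(\delta)$ satisfies

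$$
\sum_{j\in J}b_j\ge P(\hat U>\hat V)\ge P(U>V)-\frac1N-2(N-1)\rho\ge\sum_{j\in J}\sigma_w(\delta)_j-3\sqrt\rho .
$$

Since $J$ is arbitrary, (1.2) follows. □

Instead of sampling single consumers, we shall sample whole populations, each of very low rank. Let $0<\kappa\le1/2$ and $B,r\ge1$. A *$(\kappa,B,r)$-template* consists of a finite set $Y$, with uniform probability $\nu$, and random functions $f_1,\dots,f_n:Y\to[-\infty,\infty)$ with the following properties.

* **(T1)** The probability $\tilde q_j(t)=P(f_j(y)>t)$ does not depend on $y$, is continuous in $t\in\mathbb R$, and satisfies $|\tilde q_j(t)-q_j(t)|\le\kappa q_j(t)+\kappa/n$.
* **(T2)** For each $t\in\mathbb R$, almost surely $\nu\{y:f_j(y)>t\}\le Bq_j(t)$.
* **(T3)** There are linear spaces $\mathcal V_M$, $M=3,4,\dots$, of real functions on $Y$, each of dimension at most $r$, such that every realization of every $f_j$ is the pointwise limit of a sequence $f_j^M\in\mathcal V_M$.

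Condition (T2) says that a rare event remains rare within each population. This is what fails for a single sampled consumer.

**Lemma 2.2.** *If a $(\kappa,B,r)$-template exists, then there is a finitely supported $\hat w$ of rank at most $r\lceil B\kappa^{-2}\log(n^2/\kappa)\rceil$ such that*

$$
\sup_t|\hat F(t)-F(t)|\le28\kappa\lambda,\qquad\text{where }\lambda=1+\log(1/\kappa).
$$

*Proof.* Put $N_0=n^2/\kappa$ and $D=\lceil B\kappa^{-2}\log N_0\rceil$. Draw copies $f_{jk}$ of $f_j$, independently for all $j\le n$ and $k\le D$. A consumer is a uniformly chosen pair $(k,y)$. For the moment let $\hat w_j(k,y)=f_{jk}(y)$, allowing the value $-\infty$.

For each $j$ and each positive multiple of $\kappa/n$ below $1$, choose a threshold at which $q_j$ takes that value. Together with $+\infty$, these thresholds form the grid of product $j$. There are at most $N_0$ pairs consisting of a product and one of its finite grid thresholds.

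*Step 1: one scale.* Let $t$ be a grid vector, write $q_j=q_j(t_j)$, and suppose $\sum_jq_j\le\lambda$. For $g\ge0$ set

$$
J_g=\{j:2^{-g-1}<q_j\le2^{-g}\},\qquad m_g=|J_0|+\dots+|J_g| .
$$

Let $W_g$ be the fraction of consumers with $\hat w_j\le t_j$ for all $j\in J_0\cup\dots\cup J_g$, and let $W_{-1}=1$. Given the functions of the earlier groups, $W_g$ has expectation $W_{g-1}\prod_{j\in J_g}(1-\tilde q_j)$.

Reveal the functions $f_{jk}$, $j\in J_g$, one at a time. When $f_{jk}$ is revealed, the conditional expectation of $W_g$ takes the form $a-R$. Here $a$ depends only on the past, and

$$
0\le R\le\nu\{f_{jk}>t_j\}/D .
$$

By (T2), $R\le b:=B2^{-g}/D$. By (T1) and $q_j\ge\kappa/n$, the conditional mean of $R$ is at most $3\cdot2^{-g}/D$. So the martingale increments are bounded by $b$, and their conditional variances sum to at most $V:=3b\,2^{-g}m_g$.

By Freedman's inequality [15], such a martingale deviates by more than $\sqrt{2Vx}+bx$ with probability at most $2e^{-x}$. Take $x=3m_g\log N_0$, so that $bx\le3\kappa^22^{-g}m_g$. With probability at least $1-2N_0^{-3m_g}$ we obtain

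$$
\Big|W_g-W_{g-1}\prod_{j\in J_g}(1-\tilde q_j)\Big|\le6\kappa\,2^{-g}m_g. \tag{2.1}
$$

*Step 2: all grid vectors.* Inequality (2.1) is trivial when $J_g$ is empty. Otherwise it is determined by the $m_g$ pairs $(j,t_j)$ with $j\in J_0\cup\dots\cup J_g$. Since $\sum_{m\ge1}2N_0^{m}N_0^{-3m}<1$, some realization satisfies all these inequalities. By the continuity in (T1), we may also require that no $f_{jk}(y)$ equal a grid threshold. Fix such a realization.

We have $\sum_g2^{-g}m_g=2\sum_g2^{-g}|J_g|\le4\lambda$. Telescoping (2.1) and then using (T1) gives

$$
|\hat F(t)-F(t)|\le24\kappa\lambda+\kappa\lambda+\kappa\le26\kappa\lambda .
$$

If instead $\sum_jq_j>\lambda$, raise thresholds to $+\infty$ one at a time until the sum lies in $(\lambda-1,\lambda]$. At the resulting vector $F\le e^{1-\lambda}=\kappa$. By monotonicity, both $F(t)$ and $\hat F(t)$ lie in $[0,27\kappa\lambda]$. Thus the error is at most $27\kappa\lambda$ on the whole grid.

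*Step 3: rank and general thresholds.* Replace each $f_{jk}$ by $f_{jk}^M\in\mathcal V_M$. For large $M$ this leaves $\hat F$ unchanged on the grid. The coordinates of $\hat w$ now belong to a space of real functions of $(k,y)$ of dimension at most $rD$, so $\hat w$ has rank at most $rD$.

For arbitrary $t$, let $t^+$ be the least grid vector above $t$, and $t^-$ the greatest one below it. If $t^-$ exists, then $F(t^+)-F(t^-)\le\kappa$. If it does not, then $F(t^+)\le\kappa$. In both cases monotonicity completes the proof. □

Our templates use the following device. For $y\in\{0,1\}^G$ put $[y]=\sum_ly_lM^{-l}$, and write $y\sim_s a$ if $y$ and $a$ agree in their first $s$ digits. If $y\sim_sa$, then $|[y]-[a]|\le2M^{-s-1}$. Otherwise $|[y]-[a]|\ge M^{-s}/2$. Hence, for $0\le s\le G$,

$$
\lim_{M\to\infty}M^{2s+1}([y]-[a])^2=\begin{cases}0&\text{if }y\sim_sa,\\ \infty&\text{otherwise.}\end{cases} \tag{2.2}
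$$

In the next two proofs we take $\kappa=c\varepsilon^2/\log(1/\varepsilon)$, with $c$ so small that $3\sqrt{28\kappa\lambda}\le\varepsilon$. Lemmas 2.1 and 2.2 then turn a template into an $\varepsilon$-substitute. Note that

$$
\kappa^{-3}\log(n^2/\kappa)\le C\varepsilon^{-7}\log n. \tag{2.3}
$$

**Theorem 2.3.** *If $w$ has independent components with continuous distribution functions, then $\dim_\varepsilon(w)\le C\varepsilon^{-7}\log^2n$ for $0<\varepsilon\le1/2$.*

*Proof.* Let $G=\lceil\log_2n\rceil$, $p=\kappa/G$ and $Y=\{0,1\}^G$. Let $T_j$ be a quantile function with $q_j(T_j(v))=v$ for $0<v<1$. Generate $f_j$ in one of the following ways.

* For each $s=0,\dots,G-1$, with probability $p/2$, draw $v$ uniformly from $(p2^{-s-1},p2^{-s}]$ and independently $a$ uniformly from $Y$. Put $f_j(y)=T_j(v)$ if $y\sim_sa$, and $f_j(y)=-\infty$ otherwise.
* With the remaining probability $1-\kappa/2$, draw $v$ uniformly from $(0,1)$. Put $f_j\equiv T_j(v)$ if $v>p$, and $f_j\equiv-\infty$ otherwise.

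For fixed $y$, the probability that case $s$ occurs and $y\sim_sa$ is $p2^{-s-1}$, which is the length of the corresponding interval. With $q=q_j(t)$, it follows that

$$
\tilde q_j(t)=\min(q,p)-\min(q,p2^{-G})+(1-\kappa/2)(q-p)_+ .
$$

This gives (T1).

Condition (T2) holds with $B=2/p$. This is trivial if $q\ge p$. If $q<p$, then $f_j$ can exceed $t$ only in a case $s$ with $p2^{-s-1}<q$, and then only on a set of measure $2^{-s}$.

By (2.2), condition (T3) holds with $\mathcal V_M=\operatorname{span}\{1,[y],[y]^2\}$. Thus $r=3$ and $B=2G/\kappa$, and (2.3) gives the bound. □

One factor $\log n$ arose because, in each population, a product represents just one dyadic range of its tail. For logit errors we can let that range depend on the consumer as well.

**Theorem 2.4.** *If the $w_j$ are independent with $P(w_j\le t)=\exp(-e^{-t})$, then $\dim_\varepsilon(w)\le C\varepsilon^{-7}\log n\,(\log^*n)^2$ for $0<\varepsilon\le1/2$.*

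*Proof.* Define $h_1=0$, $R_i=2^{h_i}$ and $h_{i+1}=h_i+R_i$. Let $I$ be the least index with $h_{I+1}\ge\log_2n$. Then $I\le C\log^*n$. Put $p=\kappa/I$ and $t_0=\log(1/p)$. The common tail $q$ satisfies

$$
q(t)\le e^{-t}\le(1+\kappa)q(t)\qquad\text{for }t\ge t_0. \tag{2.4}
$$

A point of $Y$ is a tuple $(y,\beta_1,\dots,\beta_I)$ with $y\in\{0,1\}^{R_I}$ and $\beta_i\in\{0,\dots,R_i-1\}$. Generate $f_j$ as follows.

* With probability $1-\kappa$, draw a copy of $w_j$. Let $f_j$ be this constant if it is below $t_0$, and $-\infty$ otherwise.
* For each $i\le I$, with probability $p$, draw three independent variables: $a$ uniform on $\{0,1\}^{R_I}$, $\alpha$ uniform on $\{-R_i,\dots,R_i-1\}$, and $z$ with density $2e^{-z}$ on $[0,\log2)$. Writing $s=\alpha+\beta_i$, put
$$
f_j=\begin{cases}t_0+(h_i+s)\log2+z&\text{if }0\le s<R_i\text{ and }y\sim_sa,\\-\infty&\text{otherwise.}\end{cases}
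$$

*Verification of (T1).* At a fixed point of $Y$, case $i$ gives the value $t=t_0+(h_i+s)\log 2+z$ the density

$$
p\cdot\frac1{2R_i}\cdot2^{-s}\cdot2e^{-z}=e^{-t}.
$$

The ranges of the $I$ cases tile $[t_0,t_0+h_{I+1}\log2)$. Therefore

$$
\tilde q_j(t)=\begin{cases}(e^{-t}-p2^{-h_{I+1}})_+&\text{if }t\ge t_0,\\ \tilde q_j(t_0)+(1-\kappa)(q(t)-q(t_0))&\text{if }t<t_0.\end{cases}
$$

With (2.4), this gives (T1).

*Verification of (T2).* We take $B=8/p$. If $t<t_0$, then $q(t)\ge p/2$ and there is nothing to prove. Let $t\ge t_0$ and fix a realization in case $i$. Each $s$ arises from at most one value of $\beta_i$, so it contributes a set of measure at most $2^{-h_i-s}$. It contributes only if $2^{-h_i-s}<2e^{t_0-t}$. Summing the geometric series gives

$$
\nu\{f_j>t\}\le4e^{-t}/p\le8q(t)/p.
$$

*Verification of (T3).* By (2.2), the function of case $i$ is the pointwise limit of

$$
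t_0+(h_i+s)\log2+z-M^{2s+1}([y]-[a])^2-M^{-2s-1}-M^{2(s-R_i)+1}.
$$

The last two terms enforce $0\le s<R_i$. Since $s=\alpha+\beta_i$, this expression is a linear combination of

$$
1,\quad\beta_i,\quad M^{-2\beta_i},\quad M^{2\beta_i},\quad M^{2\beta_i}[y],\quad M^{2\beta_i}[y]^2 .
$$

So we have a template with $r=1+5I$ and $B=8I/\kappa$, and (2.3) gives the bound. □

The dependence on $n$ is optimal up to the iterated logarithm.

**Theorem 2.5.** *If the $w_j$ are independent with a common continuous distribution function, then $\dim_\varepsilon(w)\ge c\log n$ for $\varepsilon\le1/20$.*

*Proof.* Let $\hat w=Z\zeta$ be an $\varepsilon$-substitute with $\zeta\in\mathbb R^d$. For $j\geq 2$ let $A_j=\{\hat w_j\le\hat w_1\}$. Offer the sets $\{1,j\}$ and $\{1,i,j\}$ with equal values of $\delta$, and break ties in favor of product 1. By (1.2), $P(A_j)\ge\frac12-\varepsilon$ and $P(A_i\cap A_j)\le\frac13+\varepsilon$. Hence

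$$
P(A_i\triangle A_j)\ge\tfrac13-4\varepsilon>\tfrac18\qquad(i\ne j).
$$

The $A_j$ are homogeneous halfspaces in $\zeta$, a class of Vapnik–Chervonenkis dimension at most $d$. By Haussler's theorem [16], a $\theta$-separated family in such a class has at most $e(d+1)(2e/\theta)^d$ members. Thus $d\ge1$ and $n-1\le e(d+1)(16e)^d$. □

## 3. Analysis of dependent errors

In Section 3.1 we estimate the logarithmic derivatives of the Gaussian measure of a polyhedron. The estimates involve only the number of facets and the measure itself, so they cover the thin polyhedra that arise from products with close substitutes. Section 3.2 applies them to normal errors. Section 3.3 shows that log-concavity cannot replace normality or independence.

### 3.1. Gaussian measure on a polyhedron

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$, and let $v_1,\dots,v_m$ be a basis of unit vectors. For $t\in\mathbb R^m$ put

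$$
\mathcal K=\{x:\langle v_i,x\rangle\le t_i,\ i\le m\},\qquad F(t)=\gamma(\mathcal K),\qquad L=\log(1/F(t)).
$$

Let $z$ and $\Gamma$ be the mean and covariance of $\gamma(\cdot\,|\,\mathcal K)$, and set

$$
\tau=\operatorname{tr}(\mathrm{Id}-\Gamma),\qquad a_i=\partial_iF/F,\qquad a_{ij}=\partial_i\partial_jF/F .
$$

Since $F$ is a nondegenerate normal distribution function, it is smooth, $a_i>0$, and $a_{ij}\ge0$ for $i\ne j$. We use three classical facts.

* **(G1)** The function $F$ and the marginals of $\gamma(\cdot\,|\,\mathcal K)$ are log-concave [22].
* **(G2)** A standard Gaussian measure conditioned on a convex set is a 1-Lipschitz image of the unconditioned one [5]. Under it, a 1-Lipschitz function $f$ therefore satisfies $\operatorname{Var}f\le1$ and $P(f>\mathbb Ef+u)\le e^{-u^2/2}$ for $u\ge0$. In particular $0\preceq\Gamma\preceq\mathrm{Id}$.
* **(G3)** The standard deviation of a nonnegative log-concave variable is at most its mean [2].

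Differentiate $\gamma(\mathcal K+h)$ once and twice at $h=0$, and $\gamma(s\mathcal K)$ at $s=1$. This gives

$$
\sum_ia_iv_i=-z,\qquad\sum_{i,j}a_{ij}v_iv_j^\top=zz^\top-(\mathrm{Id}-\Gamma),\qquad\sum_ia_it_i=\tau-|z|^2. \tag{3.1}
$$

For $J\subseteq\{1,\dots,m\}$, let $P_J$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in J\}$, and let $Q_J=\mathrm{Id}-P_J$. The next lemma isolates the directions in which $\mathcal K$ is thin.

**Lemma 3.1.** *There is a set $J$ with $|z|^2+|J|\le2L$ and $\sum_ia_i|Q_Jv_i|\le e\tau$.*

*Proof.* Put $s_i=\langle v_i,\Gamma v_i\rangle^{1/2}$. By (G1) and (G3), $s_i\le t_i-\langle v_i,z\rangle$. So (3.1) gives $\sum_ia_is_i\le\tau$.

Start with $J=\emptyset$. As long as some $i$ satisfies $|Q_Jv_i|>es_i$, add the least such $i$ to $J$. When the process stops, the second assertion holds.

Let $\Gamma_J$ be the compression of $\Gamma$ to the span of the selected vectors. By Hadamard's inequality and the selection rule,

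$$
\det\Gamma_J=\frac{\det(\langle v_i,\Gamma v_j\rangle)_{i,j\in J}}{\det(\langle v_i,v_j\rangle)_{i,j\in J}}\le e^{-2|J|}.
$$

The relative entropy of $\gamma(\cdot\,|\,\mathcal K)$ with respect to $\gamma$ is $L$. Centering the measure lowers it by exactly $|z|^2/2$. Projecting both measures by $P_J$ cannot raise it. Among centered laws with a given covariance, it is least for the normal law. Therefore

$$
2L-|z|^2\ge\operatorname{tr}\Gamma_J-|J|-\log\det\Gamma_J\ge|J|.\qquad\square
$$

By (3.1), $\tau$ is the logarithmic rate at which $\gamma(\mathcal K)$ grows when $\mathcal K$ is dilated about $z$. The following bound is thus a relative counterpart of Nazarov's estimate [20] for the Gaussian perimeter of a polyhedron. Its proof conditions on a noisy observation, as in Eldan's stochastic localization [13].

**Theorem 3.2.** *One has $\tau\le C(1+L)\log(2m)$.*

*Proof.* Put $\beta=\sqrt{2\log(8m)}$, $\theta=1/(2e\beta)$ and $\theta'=\sqrt{1-\theta^2}$. Let $x$ have law $\gamma(\cdot\,|\,\mathcal K)$, let $x'$ be an independent standard normal vector, and set

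$$
y=\theta'x-\theta x',\qquad y'=\theta x+\theta'x',\qquad\bar y=y-\mathbb Ey .
$$

The pair $(y,y')$ is a standard normal vector conditioned on $\theta'y+\theta y'\in\mathcal K$, so (G2) applies to it. Given $y$, the vector $y'$ has law $\gamma(\cdot\,|\,\mathcal K_y)$, where $\mathcal K_y=(\mathcal K-\theta'y)/\theta$ has the same normals as $\mathcal K$. Denote its quantities by $L_y,z_y,\tau_y$, and its set from Lemma 3.1 by $J_y$.

The density of $y$ with respect to $\gamma$ is $e^{L-L_y}$. Relative entropy is nonnegative, so $\mathbb EL_y\le L$, and hence $\mathbb E|z_y|^2\le2L$. Moreover,

$$
\operatorname{Cov}(y')=\mathrm{Id}-\theta^2(\mathrm{Id}-\Gamma),\qquad\operatorname{Cov}(y',y)=-\theta\theta'(\mathrm{Id}-\Gamma).
$$

Conditioning on $y$ and taking traces, we obtain

$$
\mathbb E\tau_y\le\theta^2\tau+2L,\qquad\theta\theta'\tau=-\mathbb E\langle z_y,\bar y\rangle. \tag{3.2}
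$$

For each fixed $J$ define

$$
\mathcal B_J=\{u:\ |P_Ju|\le2\sqrt{|J|},\quad|\langle Q_Jv_i,u\rangle|\le\beta|Q_Jv_i|\text{ for all }i\}.
$$

By (G2) and Markov's inequality, $\bar y$ violates the first condition with probability at most $1/4$. It violates the second with probability at most $2me^{-\beta^2/2}=1/4$. So the 1-Lipschitz function $\operatorname{dist}(\bar y,\mathcal B_J)$ vanishes with probability at least $1/2$. Its variance is at most $1$, so its mean is at most $\sqrt2$.

Let

$$
R=\max_J\big(\operatorname{dist}(\bar y,\mathcal B_J)-\sqrt2-\beta\sqrt{|J|}\big)_+ .
$$

By (G2), $P(R>u)\le\sum_J(8m)^{-|J|}e^{-u^2/2}\le2e^{-u^2/2}$. Hence $\mathbb ER^2\le4$.

Now take $J=J_y$ and let $u$ be the point of $\mathcal B_J$ nearest to $\bar y$. The first identity in (3.1) and Lemma 3.1, both applied to $\mathcal K_y$, give $|\langle Q_Jz_y,u\rangle|\le e\beta\tau_y$. Lemma 3.1 also gives $|z_y|\sqrt{|J|}\le L_y$. Consequently

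$$
\begin{aligned}
|\langle z_y,\bar y\rangle|&\le|z_y|\,|\bar y-u|+|z_y|\,|P_Ju|+e\beta\tau_y\\
&\le|z_y|(R+\sqrt2)+(\beta+2)L_y+e\beta\tau_y .
\end{aligned}
$$

Taking expectations and using (3.2),

$$
\theta\theta'\tau\le C\beta(1+L)+e\beta\theta^2\tau=C\beta(1+L)+\theta\tau/2 .
$$

Since $\theta'\ge3/4$, we conclude that $\tau\le C\beta^2(1+L)$. □

The next lemma is a relative version of the second-derivative bound in [14, Lemma 2.2].

**Lemma 3.3.** *Let $\Delta$ be a symmetric bilinear form with $|\Delta(x,x)|\le\rho|x|^2$ on every subspace spanned by at most $2L+2$ of the $v_i$. Then*

$$
\Big|\sum_{i,j}a_{ij}\Delta(v_i,v_j)\Big|\le C\rho(1+L)^2\log^2(2m).
$$

*Proof.* Take $J$ from Lemma 3.1. Put $P=P_J$, $r_i=Q_Jv_i$, $b_i=a_i|r_i|$, $\alpha=\sum_ib_i\le e\tau$ and $g_i=\sum_ja_{ij}v_j$. On each subspace in the hypothesis we also have $|\Delta(x,x')|\le\rho|x||x'|$.

We first bound $g_i$. The derivative $\partial_iF$ is the integral of the Gaussian density over the $i$th facet. Translating that facet shows that $g_i=-a_i\mu_i$, where $\mu_i$ is its Gaussian centroid. Write $\partial_iF=(2\pi)^{-1/2}e^{-t_i^2/2}p_i$, where $p_i$ is the standard Gaussian measure of the facet within its hyperplane. The entropy argument of Lemma 3.1 gives

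$$
|\mu_i|^2\le t_i^2+2\log(1/p_i)\le2L+2\log(1/a_i).
$$

Now use $b_i\le a_i$, the Cauchy–Schwarz inequality, and $\sum_ib_i\log(1/b_i)\le\alpha\log m+1$. We get

$$
A:=\sum_i|r_i||g_i|\le\sqrt{2\alpha\big(\alpha(L+\log m)+1\big)}. \tag{3.3}
$$

Substituting $v_i=Pv_i+r_i$ splits the sum in the lemma into three parts.

*(a) Both arguments in the range of $P$.* By (3.1) and $0\preceq\mathrm{Id}-\Gamma\preceq\mathrm{Id}$,

$$
\Big|\sum_{i,j}a_{ij}\Delta(Pv_i,Pv_j)\Big|\le\rho(|z|^2+|J|)\le2\rho L .
$$

*(b) Mixed terms.* These add up to $2\sum_i\Delta(r_i,Pg_i)$, which is at most $2\rho A$ in absolute value.

*(c) Both arguments in the range of $Q_J$.* Only indices outside $J$ contribute. For these put $\bar r_i=r_i/|r_i|$ and $d_i=\Delta(\bar r_i,\bar r_i)$, and write

$$
\Delta(r_i,r_j)=\tfrac12(d_i+d_j)\langle r_i,r_j\rangle+E_{ij}.
$$

The first terms contribute $\sum_id_i\langle r_i,g_i\rangle$, which is at most $\rho A$ in absolute value. By polarization,

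$$
E_{ij}=\tfrac12|r_i||r_j|\Big[(d_i+d_j)(1-\langle\bar r_i,\bar r_j\rangle)-\Delta(\bar r_i-\bar r_j,\bar r_i-\bar r_j)\Big].
$$

The vector $\bar r_i-\bar r_j$ lies in the span of at most $|J|+2$ normals. Hence $|E_{ij}|\le2\rho(|r_i||r_j|-\langle r_i,r_j\rangle)$. This bound vanishes on the diagonal, and $a_{ij}\ge0$ off it. Therefore

$$
\Big|\sum_{i,j}a_{ij}E_{ij}\Big|\le2\rho\sum_{i,j}a_{ij}\big(|r_i||r_j|-\langle r_i,r_j\rangle\big)\le2\rho(\alpha^2+\tau).
$$

In the last step, $\sum a_{ij}|r_i||r_j|\le\alpha^2$ by the log-concavity of $F$, and $\sum a_{ij}\langle r_i,r_j\rangle\ge-\tau$ by (3.1).

The total is at most $\rho(2L+3A+2\alpha^2+2\tau)$. Theorem 3.2 and (3.3) complete the proof. □

### 3.2. Relative accuracy for normal errors

**Theorem 3.4.** *Let $X$ and $X'$ be centered normal vectors in $\mathbb R^m$, possibly degenerate, with $\operatorname{Var}X_i>0$ for all $i$. Let $\eta,\rho\in(0,1/2]$. Suppose that*

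$$
|\operatorname{Var}\langle h,X'\rangle-\operatorname{Var}\langle h,X\rangle|\le\rho\operatorname{Var}\langle h,X\rangle
$$

*for every $h$ with at most $2\log(1/\eta)+2$ nonzero entries. Then, for all $t\in\mathbb R^m$,*

$$
\left|\log\frac{\max\{P(X'\le t),\eta\}}{\max\{P(X\le t),\eta\}}\right|\le C\rho\log^2(2m)\log^2(1/\eta).
$$

*Proof.* Suppose first that the covariances $\Sigma_0$ of $X$ and $\Sigma_1$ of $X'$ are nonsingular. Let $F_s$ be the centered normal distribution function with covariance $\Sigma_s=(1-s)\Sigma_0+s\Sigma_1$. Plackett's identity [21] reads

$$
\partial_sF_s=\tfrac12\sum_{i,j}(\Sigma_1-\Sigma_0)_{ij}\,\partial_i\partial_jF_s .
$$

For fixed $s$, write $\Sigma_s$ as the Gram matrix of a basis $(v_i)$, and define $\Delta(v_i,v_j)=(\Sigma_1-\Sigma_0)_{ij}$. Then $|\Delta(x,x)|\le2\rho|x|^2$ on spans of at most $2\log(1/\eta)+2$ basis vectors. Rescaling the pairs $(v_i,t_i)$ to unit normals does not change the sum in Lemma 3.3. That lemma therefore gives

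$$
|\partial_s\log F_s(t)|\le C\rho\log^2(2m)\log^2(1/\eta)\qquad\text{whenever }F_s(t)\ge\eta .
$$

So $s\mapsto\log\max\{F_s(t),\eta\}$ is Lipschitz with this constant, which proves the claim.

In general, add a positive multiple of the identity to both covariances, which preserves the hypothesis, and let it tend to zero. All coordinate variances are positive, so the limiting distribution functions are continuous and the inequality passes to the limit. □

**Theorem 3.5.** *Let $w$ be a centered, tie-free normal vector in $\mathbb R^n$, and let $\varepsilon,\eta\in(0,1/2]$. There is a centered, tie-free normal vector $\hat w$ of rank at most $C\varepsilon^{-2}\log^5n\,\log^5(1/\eta)$ such that*

$$
|\sigma_{\hat w}(\delta)_j-\sigma_w(\delta)_j|\le\varepsilon\,\sigma_w(\delta)_j+\eta\qquad\text{for all }\delta\in\mathcal D\text{ and }j\le n. \tag{3.4}
$$

*Proof.* Write $w_j=\langle c_j,\xi\rangle$, with $\xi$ standard normal in $\mathbb R^n$ and the $c_j$ distinct. Put

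$$
k=\lceil2\log(2/\eta)\rceil+3,\qquad\rho=\frac{c\,\varepsilon}{\log^2n\,\log^2(2/\eta)},\qquad d=\lceil Ck\rho^{-2}\log n\rceil .
$$

Let $G$ be a $d\times n$ matrix with independent $N(0,1/d)$ entries. On a fixed subspace of dimension at most $k$, it preserves squared norms within a factor $1\pm\rho$, except with probability $2e^{-c\rho^2d}$ [12]. By a union bound over at most $n^k$ subspaces, some $G$ does so on every span of at most $k$ of the $c_j$.

Set $\hat w_j=\langle Gc_j,\zeta\rangle$, with $\zeta$ standard normal in $\mathbb R^d$. The $Gc_j$ are distinct, so $\hat w$ is tie-free.

Inequality (3.4) is trivial if $j$ is unavailable or is the only available product. Otherwise its share is the probability that $w_i-w_j\le\delta_j-\delta_i$ for all available $i\ne j$. Apply Theorem 3.4, with $\eta/2$ in place of $\eta$, to the vectors $(w_i-w_j)_i$ and $(\hat w_i-\hat w_j)_i$. The ratio in that theorem lies in $[1-\varepsilon,1+\varepsilon]$, which implies (3.4). □

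Taking $\eta=\varepsilon/n$ makes $\hat w$ an $\varepsilon$-substitute. Taking for $\eta$ a higher inverse power of $n$ also controls the logarithms of very small shares, and changes the bound on the rank only by a constant factor.

### 3.3. A lower bound for log-concave errors

**Theorem 3.6.** *There is $c>0$ such that, for all sufficiently large $n$, some tie-free random vector $w$ in $\mathbb R^n$ with a log-concave law satisfies*

$$
\dim_\varepsilon(w)\ge\frac{c\sqrt n}{\log^7n}\qquad\text{for }\varepsilon=\frac c{\log^4n}.
$$

*Proof.* Choose $k$ with $2\cdot4^k\le n<2\cdot4^{k+1}$. We encode about $4^k$ bits in the law of $w$, and show that a substitute must store them using only $k2^k$ of its coordinates.

*Step 1: the laws.* Let $B=(B_{a\omega})$ be an array of signs, indexed by $a\le2^k$ and $\omega\in\{\pm1\}^k$, with $B_{a,-\omega}=-B_{a\omega}$. It has $H=4^k/2$ free entries. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $x\in\mathbb R^k$ put

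$$
h_a(x)=\sum_\omega B_{a\omega}\prod_{l=1}^k\chi(k\omega_lx_l).
$$

The terms live on different orthants. Thus $h_a$ is odd, $|h_a|\le1$, and its Hessian has operator norm at most $Ck^3$. For $\eta=c_0k^{-3}$ with $c_0$ small, $(1+\eta h_a)\,d\gamma$ is therefore a log-concave probability measure.

Let the $\xi^a$ be independent with these laws. The sign vector of $\xi^a$ has law

$$
p_a(\omega)=2^{-k}(1+\beta B_{a\omega}),
$$

where $\beta$ does not depend on $a$, $\omega$ or $B$, and $\beta\ge\eta(1-0.8/k)^k\ge\eta/5$. We choose the constant in the theorem so that $\varepsilon\le\beta/(200k)$.

The products are:

* a reference product, with $w_0=0$;
* products $(a,\omega)$, with $w_{a\omega}=\langle\omega,\xi^a\rangle$;
* probes $(a,l)$, $l\le k$, with $w_{al}=\Lambda\xi^a_l$.

Any remaining products receive independent standard normal errors. The vector $w$ is log-concave and tie-free.

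Put $W_a=\max_\omega w_{a\omega}\ge0$. The maximum is attained at the sign vector of $\xi^a$. Choose $\Theta$, and then $\Lambda$, so large that $P(W_a\ge\Theta)\le\varepsilon$ and $P(|w_{al}|\le\Theta)\le\varepsilon$ for all $a,l$.

*Step 2: the probes reveal $p_a$.* Let $\hat w$ be an $\varepsilon$-substitute of rank at most $d$. Subtracting $\hat w_0$ from every coordinate, we may assume $\hat w_0=0$. Fix $a$ and $l$. Let $\hat W=\max_\omega\hat w_{a\omega}$, and let $\hat\omega$ be the first maximizer in a fixed order.

Offer the reference product with $\delta_0=\pm\Theta$, together with either the products $(a,\omega)$ or the probe $(a,l)$, these having $\delta=0$. By (1.2),

$$
P(|\hat W|\ge\Theta)\le3\varepsilon,\qquad P(|\hat w_{al}|\le\Theta)\le3\varepsilon .
$$

So the event $E=\{\hat w_{al}\le\hat W\}$ differs from $\{\hat w_{al}\le0\}$ with probability at most $6\varepsilon$.

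Next offer the products $(a,\omega)$, with and without the probe. Under $w$, the probe always loses when $\xi^a_l<0$. The probability that it loses while $\xi^a_l>0$ is at most $2\varepsilon$. Hence

$$
P(E,\ \hat\omega_l=1)\le3\varepsilon,\qquad P(E,\ \hat\omega_l=-1)\ge P(\xi^a_l<0)-\varepsilon\ge P(\hat\omega_l=-1)-2\varepsilon .
$$

Thus $E$ differs from $\{\hat\omega_l=-1\}$ with probability at most $5\varepsilon$.

Let $s_a\in\{\pm1\}^k$ be the sign vector of $(\hat w_{al})_{l\le k}$, counting zero as negative. We have shown that $P(s_a\ne\hat\omega)\le11k\varepsilon$. The law of $\hat\omega$ is within $\varepsilon$ of $p_a$ in total variation. So the law of $s_a$ is within $24k\varepsilon\le\beta/8$ of $p_a$ in $\ell_1$.

*Step 3: counting.* Sample $N=\lceil64\cdot2^k/\beta^2\rceil$ consumers from $\hat w$, and let $\hat p_a$ be the empirical law of $s_a$. Its expected $\ell_1$ error is at most $\sqrt{2^k/N}\le\beta/8$. For some sample, therefore, the average over $a$ of $\|\hat p_a-p_a\|_1$ is at most $\beta/4$.

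Estimate $B_{a\omega}$ by the sign of $\hat p_a(\omega)-\hat p_a(-\omega)$. Each mistake costs at least $2\beta2^{-k}$ in $\ell_1$, so at most $H/4$ free entries are wrong. The estimate depends only on the signs of a $k2^k\times N$ matrix of rank at most $d$.

Suppose every array $B$ admits a substitute of rank at most $d$. By Hoeffding's inequality, a Hamming ball of radius $H/4$ contains at most a fraction $e^{-H/8}$ of all arrays. So at least $e^{H/8}$ sign matrices occur.

On the other hand, the matrix entries are $M=k2^kN$ quadratic polynomials in $v=(k2^k+N)d$ variables. By Warren's theorem [24], in the form that allows zeros [1], they have at most $(16eM)^v$ sign patterns. Since $N\le C2^kk^6$, we obtain

$$
4^k/16\le v\log(16eM)\le C\,2^kk^7d .
$$

Hence some $B$ requires $d\ge c2^k/k^7$. □

## 4. The pure characteristics demand model

We return to estimation. Let $u_t(\xi,x)\in\mathcal D$ be measurable in $\xi$, and let $w$ be a tie-free error vector independent of $\xi$. Let $Z\zeta$ be an $\varepsilon$-substitute for $w$, with $\zeta$ independent of $\xi$. The two models predict

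$$
\sigma_t(x)=\mathbb E[S(u_t(\xi,x)+w)],\qquad\hat\sigma_t(x)=\mathbb E[S(u_t(\xi,x)+Z\zeta)] .
$$

The first is a vector and the second is a set. As in [8], we allow a tolerance $r\ge0$ in the share equations:

$$
\begin{aligned}
\mathcal F(r)&=\{x\in X:\ \|\sigma_t(x)-b_t\|_{TV}\le r,\ t=1,\dots,T\},\\
\hat{\mathcal F}(r)&=\{x\in X:\ \operatorname{dist}_{TV}(b_t,\hat\sigma_t(x))\le r,\ t=1,\dots,T\}.
\end{aligned}
$$

Let $v(r)$ and $\hat v(r)$ be the infima of the objective $f$ over these sets.

**Theorem 4.1.** *For all $x$ and $t$, every element of $\hat\sigma_t(x)$ is within $\varepsilon$ of $\sigma_t(x)$ in total variation. Consequently, for all $r\ge0$,*

$$
\mathcal F(r)\subseteq\hat{\mathcal F}(r+\varepsilon)\subseteq\mathcal F(r+2\varepsilon),\qquad v(r+2\varepsilon)\le\hat v(r+\varepsilon)\le v(r).
$$

*Proof.* Let $s(\xi,\zeta)$ be a measurable selection of $S(u_t(\xi,x)+Z\zeta)$. For fixed $\xi$, its expectation over $\zeta$ belongs to $\sigma_{Z\zeta}(u_t(\xi,x))$. By (1.2) it is within $\varepsilon$ of $\sigma_w(u_t(\xi,x))$. Integrating over $\xi$ proves the first assertion. The others follow from the triangle inequality. □

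**Example 4.2.** Take the utility studied in [8],

$$
u_t(\xi,x)=c_t\beta(\xi,x)-\alpha(\xi,x)p_t+x_{1t},
$$

where $c_t$ holds $K$ observed characteristics, $p_t$ the prices and $x_{1t}$ the demand shocks. Adding logit errors gives a random coefficients logit model as in [3]. By Theorems 2.4 and 4.1, its shares agree to within $\varepsilon$ with those of a pure characteristics model that has, besides price, at most

$$
K+C\varepsilon^{-7}\log n\,(\log^*n)^2
$$

characteristics. The added characteristics and their taste distribution depend only on $n$ and $\varepsilon$. They serve for every market, every parameter value and every law of $\xi$, and they introduce no parameter to be estimated. By Theorem 2.5, at least $c\log n$ characteristics are needed for $\varepsilon\le1/20$, even without random coefficients.

## 5. Concluding remarks

At fixed accuracy, logit errors on $n$ products are worth about $\log n$ characteristics, and arbitrary independent continuous errors are worth at most a constant times $\log^2n$. Correlated normal errors can be replaced with relative accuracy at polylogarithmic cost, whereas log-concave errors can require a power of $n$.

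These are results about what the pure characteristics model can express. The added characteristics are artificial, and those of Section 2 take very large values. The bounds improve on $n$ product dummies only for large $n$. Theorem 4.1 compares feasible sets and optimal values, and comparing minimizers would need an identification condition.

We have not determined whether the factor $(\log^*n)^2$ can be removed for logit errors, or whether some independent laws need $\log^2n$ characteristics. Nor do we claim that the powers of $\varepsilon$, or the logarithmic powers in Theorem 3.5, are optimal.
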